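\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,mathtools}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{Algorithm}{\bf Algorithm}

\newcommand{\X}{\mathbb{X}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Dmax}{\overline{\Delta}}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\conv}{conv}

\title{\LARGE \bf Self-triggered min-max MPC for linear plants under bounded packet loss: guarantees without an LMI and a sharp generic input threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Self-triggered min-max model predictive control (MPC) can regulate a constrained linear plant over a network that limits traffic by a token bucket and drops up to $P$ consecutive packets, each carrying one input value. The existing guarantee requires a linear matrix inequality (LMI), which can fail even when the task is solvable. We consider disturbance-free plants, reliable acknowledgments, and closed constraint sets with the origin in their interior. We give a scheme that needs only the necessary condition that some causal controller stabilizes the unconstrained plant over the same network. For sufficiently long horizons it is recursively feasible and exponentially stabilizing, and as the horizon grows it recovers the largest possible region of attraction and the optimal worst-case cost. We then determine when the condition holds generically. With $n_u\ge1$ unstable eigenvalues and at least $\min\{n_u,\,n_u+1-\lfloor n_u/(P+1)\rfloor\}$ inputs, almost every plant satisfies it for every token bucket, provided that long enough sampling intervals are allowed. With fewer inputs, an open set of plants cannot be stabilized by any controller at any bandwidth.
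\end{abstract}

\section{Introduction} \label{sec:intro}

A controller in a Networked Control System (NCS) may transmit only so often, and some of its packets never arrive. Self-triggered model predictive control (MPC) addresses the first difficulty by optimizing the next sampling instant together with the input \cite{henriksson}. The second is commonly addressed by sending input sequences to a buffer at the actuator \cite{quevedo,mingoia}. If a packet carries a single value, which the actuator holds, then the controller must choose this value without knowing for how long it will act. Sufficient conditions for stabilization in this situation are available as linear matrix inequalities (LMIs) \cite{xiong}.

The work closest to ours is that of Wildhagen, Pezzutto, Schenato and Allg\"ower \cite{source}. Their self-triggered min-max MPC treats a token bucket traffic specification (TS), state and input constraints, and up to $P$ consecutive losses. Their main result \cite[Theorem~1]{source} establishes recursive feasibility, constraint satisfaction and convergence. It assumes an LMI, which asks for one linear gain and one quadratic Lyapunov function that work under periodic sampling for all $P+1$ holding times. This leaves open what can be done when the LMI fails, and for which plants a guarantee is possible at all.

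Under periodic sampling and without constraints, the NCS is a switched linear system whose mode is unknown when the input is chosen. Stabilizability of such systems has been studied through norms \cite{hu} and has recently been characterized by an infinite hierarchy of LMIs \cite{lima1}, see also \cite{lima2}. These results do not cover state and input constraints or the choice of sampling instants, and they do not say for which plants the hierarchy succeeds. The subspace test of \cite{picchiotti} decides fixed-time stabilizability, which a holding actuator typically rules out (Remark~\ref{rem:deadbeat}). The dimension counts of \cite{haimovich} are sufficient for generic stabilizability, but they concern mode-dependent gains and independently generic modes.

In this paper, we improve \cite[Theorem~1]{source} in two steps, keeping its disturbance-free linear plant and reliable acknowledgments. First, if the origin is interior to the constraint sets, we replace the LMI by mere stabilizability over the network, which is also necessary. For long enough horizons we obtain exponential stability, and in the limit the maximal region of attraction and the optimal worst-case cost (Theorem~\ref{thm:mpc}). This step adapts known tools: variable-horizon min-max feedback MPC \cite{scokaert}, finite-step terminal ingredients \cite{lazar,hanema}, and estimates in the spirit of relaxed dynamic programming \cite{gruene}. Second, we prove a Hautus-type sufficient condition for stabilizability over the network (Theorem~\ref{thm:rank}). From it and a matching impossibility result, we obtain the exact number of inputs from which on almost every plant is stabilizable, given long enough sampling intervals (Theorem~\ref{thm:threshold}). This number depends only on $P$ and on the number of unstable eigenvalues, not on their size or on the bandwidth. The second step contains the main new arguments, and we are not aware of an earlier result of this kind.

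Section~\ref{sec:setup} describes the NCS. Section~\ref{sec:mpc} contains the scheme and all main statements. Section~\ref{sec:ex} gives plants that are covered here but not by \cite{source}, and Section~\ref{sec:summary} concludes. Proofs are in the Appendix.

Notation: $\N_{[a,b]}$ is the set of integers in $[a,b]$, $|\cdot|$ is the Euclidean norm, and $|x|_Q^2\coloneqq x^\top Qx$. We write $\im G$ and $G^+$ for the image and the pseudoinverse of a matrix $G$, and $\conv$ for the convex hull. An eigenvalue $\mu$ is called unstable if $|\mu|\ge1$. ``Almost every'' refers to Lebesgue measure on the pairs $(A,B)$.

\section{Setup} \label{sec:setup}

We use the architecture of \cite{source}: a smart sensor runs the controller and sends its updates over the network to a zero-order hold (ZOH) actuator.

\subsection{Plant}

The plant is
\begin{equation*}
x(t+1)=Ax(t)+Bu(t),\quad t\in\N_0,
\end{equation*}
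subject to $x(t)\in\X\subseteq\R^n$ and $u(t)\in\U\subseteq\R^m$, $m\ge1$. Both sets are closed and contain the origin. The stage cost is $\ell(x,u)\coloneqq|x|_Q^2+|u|_R^2$ with $Q,R\succ0$. Let $A_j\coloneqq A^j$ and $B_j\coloneqq\sum_{i=0}^{j-1}A^iB$. Holding $u$ for $i$ steps costs
\begin{equation*}
H_i(x,u)\coloneqq\textstyle\sum_{j=0}^{i-1}\ell(A_jx+B_ju,u).
\end{equation*}

\subsection{Smart sensor and ZOH actuator}

At the sampling instant $t_k$, with $t_0=0$, the sensor selects an update $v_k$ and an interval $\Delta_k\in\N_{[1,\Dmax]}$, and sets $t_{k+1}=t_k+\Delta_k$. We put $\sigma_k=1$ if the update is delivered and $\sigma_k=0$ otherwise. The sensor learns $\sigma_k$ from an acknowledgment at $t_{k+1}$. The actuator stores a value $w_k$. For $t_k\le t<t_{k+1}$ it applies
\begin{equation*}
u(t)=w_{k+1}\coloneqq\sigma_kv_k+(1-\sigma_k)w_k.
\end{equation*}

\subsection{Network: token bucket TS and bounded packet loss}

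The bucket has integer parameters $1\le g\le c\le b$. Its level obeys $\beta(t+1)=\min\{\beta(t)+g-c,b\}$ at sampling instants and $\beta(t+1)=\min\{\beta(t)+g,b\}$ otherwise. The TS requires $\beta(t)\ge0$ for all $t$, or equivalently $\beta_k\coloneqq\beta(t_k)\ge c-g$ for all $k$. Any interval of length at least $M\coloneqq\lceil c/g\rceil$ preserves this inequality. We assume $\Dmax\ge M$ throughout.

Consecutive losses are counted by $r_{k+1}=(1-\sigma_k)(r_k+1)$. The following assumption also holds throughout, and we call the loss sequences that satisfy it \emph{admissible}.

\begin{assumption}
For a known $P\in\N_0$, we have $r_k\le P$ for all $k$.
\end{assumption}

\subsection{Overall NCS}

The overall state is $\xi=(z,\beta,r)$ with $z=(x,w)$, $\beta\in\N_{[c-g,b]}$ and $r\in\N_{[0,P]}$. Its value at $t_k$ is $\xi_k$. Let $\Xi$ be the set of states with $z\in\X\times\U$. For a move $\pi=(v,\Delta)$ and $u=\sigma v+(1-\sigma)w$, the successor state is
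\begin{multline*}
f(\xi,\pi,\sigma)\coloneqq\big(A_\Delta x+B_\Delta u,\;u,\\ \min\{\beta+\Delta g-c,b\},\;(1-\sigma)(r+1)\big),
\end{multline*}
and the cost is $\lambda(\xi,\pi,\sigma)\coloneqq H_\Delta(x,u)$.

A \emph{strategy} from $\xi_0$ assigns a move $\pi_k$ to every admissible history $(\sigma_0,\ldots,\sigma_{k-1})$, such that $\Delta_k\le\Dmax$ and the TS holds. Every deterministic causal controller induces a strategy from each initial state. A strategy is \emph{safe} if $x(t)\in\X$ and $u(t)\in\U$ for all $t$, and \emph{convergent} if $x(t)\to0$, in both cases for all admissible loss sequences. Since $\sigma_k=1$ is always admissible, safety implies $v_k\in\U$.

\begin{definition} \label{def:stab}
The NCS is \emph{stabilizable} if for every $x\in\R^n$ there is a convergent strategy, not necessarily safe, from $(x,0,c-g,0)$.
\end{definition}

No uniformity, continuity or decay rate is required. If $\Dmax g>c$, the initial bucket level in Definition~\ref{def:stab} is immaterial, because the moves $(0,\Dmax)$ fill the bucket.

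Our benchmarks are the set $\mathcal R$ of all $\xi\in\Xi$ from which a safe convergent strategy exists, and the optimal worst-case cost
\begin{equation*}
V_\infty(\xi)\coloneqq\inf_{\text{safe strategies}}\ \sup_{\sigma}\ \sum_{t=0}^\infty\ell(x(t),u(t)).
\end{equation*}

\section{Self-triggered Min-Max MPC} \label{sec:mpc}

In contrast to \cite{source}, we let the predicted updates, the predicted intervals and the length of the prediction depend freely on the predicted losses. A \emph{plan} of length at most $N$ is a strategy cut off at a stopping index $\tau\in\N_{[1,N]}$, where the event $\tau=i$ depends only on $\sigma_0,\ldots,\sigma_{i-1}$. Thus a plan is a finite tree with one move at each inner node. It is safe if, on every branch, $x(t)\in\X$ for $t\le t_\tau$ and $u(t)\in\U$ for $t<t_\tau$.

Let $V_f:\Xi\to[0,\infty]$ be a lower semicontinuous terminal cost, whose infinite values encode the terminal constraint. For $\xi\in\Xi$, the problem $\mathcal P_N(\xi)$ is
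\begin{equation} \label{eq:ocp}
V_N(\xi)\coloneqq\min\ \max_\sigma\Big[\sum_{i=0}^{\tau-1}\lambda(\xi_i,\pi_i,\sigma_i)+V_f(\xi_\tau)\Big].
\end{equation}
The minimum is over safe plans from $\xi$ of length at most $N$, and the maximum is over admissible loss sequences. The problem is \emph{feasible} if $V_N(\xi)<\infty$, in which case the minimum is attained (Appendix~\ref{app:mpc}). Clearly $V_{N+1}\le V_N$.

\begin{Algorithm} \label{alg}
At each sampling instant $t_k$:
\begin{enumerate}
\item Form $\xi_k$ from the measurement and the acknowledgment.
\item Solve $\mathcal P_N(\xi_k)$ and let $(v_k,\Delta_k)$ be the first move of an optimal plan.
\item Send $v_k$ and wait until $t_k+\Delta_k$.
\end{enumerate}
\end{Algorithm}

\subsection{Design of the terminal ingredients}

The only property of the terminal cost that we need is that, for some $L\in\N$,
\begin{equation} \label{eq:tc}
V_L(\xi)\le V_f(\xi)\quad\forall\xi\in\Xi.
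\end{equation}

This covers the design of \cite{source}. By \cite[Assumption~2, Lemma~1]{source}, the hypotheses of \cite[Theorem~1]{source} provide a closed set $\X_f\subseteq\X$, a gain $K_f$ and a matrix $P_f\succ0$ with the following property. For $x\in\X_f$, $p\in\N_{[1,P+1]}$ and $x^j\coloneqq(A_j+B_jK_f)x$,
\begin{equation} \label{eq:old}
\begin{gathered}
K_fx\in\U,\quad x^j\in\X\ \ \forall j\le pM,\quad x^{pM}\in\X_f,\\
H_{pM}(x,K_fx)+|x^{pM}|_{P_f}^2\le|x|_{P_f}^2.
\end{gathered}
\end{equation}
The LMI of \cite{source} expresses the last inequality for all $x\in\R^n$. In particular, it implies that $v=K_fx$, $\Delta\equiv M$ is convergent from every state, so that the NCS is stabilizable.

\begin{lemma} \label{lem:old}
Suppose \eqref{eq:old} holds. Then there is a terminal cost satisfying \eqref{eq:tc} with $L=1$ for which $\mathcal P_N$ is feasible whenever the problem of \cite{source} with control horizon $N$ is feasible.\footnote{We read that problem with the state constraint and the TS imposed at every time step of all $N+P$ predicted intervals. As printed, it checks inter-sample states only in the first $N$ intervals and deducts tokens at the end of an interval.}
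\end{lemma}

The next lemma shows that no terminal controller has to be designed at all.

\begin{lemma} \label{lem:new}
Suppose the NCS is stabilizable and the origin is interior to $\X\times\U$. Then there are $L\in\N$ and $\gamma_0,\varepsilon_0>0$ such that \eqref{eq:tc} holds for
\begin{equation} \label{eq:vf}
V_f(\xi)\coloneqq\begin{cases}\gamma|z|^2&|z|\le\varepsilon\\ \infty&\text{otherwise}\end{cases}
\end{equation}
whenever $\gamma\ge\gamma_0$ and $0<\varepsilon\le\varepsilon_0$.
\end{lemma}

The proofs are in Appendices~\ref{app:old} and~\ref{app:new}.

\subsection{Theoretical guarantees}

Part 1) of the following theorem, together with Lemma~\ref{lem:old}, recovers the guarantees of \cite{source}. Part 2) gives stronger guarantees without the LMI, and Part 3) shows that stabilizability cannot be weakened. The proof is in Appendix~\ref{app:mpc}.

\begin{theorem} \label{thm:mpc}
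1) Suppose \eqref{eq:tc} holds, $N\ge L$, and $\mathcal P_N(\xi_0)$ is feasible. Then under Algorithm~\ref{alg} and any admissible loss sequence, $\mathcal P_N(\xi_k)$ is feasible for all $k$, the TS and the state and input constraints hold at all times, and
\begin{equation} \label{eq:cost}
\textstyle\sum_{t=0}^\infty\ell(x(t),u(t))\le V_N(\xi_0).
\end{equation}
In particular, $(x(t),u(t))\to0$.

2) Suppose the NCS is stabilizable, the origin is interior to $\X\times\U$, and $V_f$, $L$ are as in Lemma~\ref{lem:new}. Then the feasible sets of $\mathcal P_N$, $N\ge L$, contain all states with $|z|\le\varepsilon$, increase with $N$, and have union $\mathcal R$. For each $J>0$ there are $\Gamma,\Gamma'>0$, $\rho\in(0,1)$ and $N_J\ge L$ with the following two properties. If $N\ge L$ and $V_N(\xi_0)\le J$, then the closed loop satisfies
\begin{equation} \label{eq:exp}
\ell(x(t),u(t))\le\Gamma\rho^{\lfloor t/\Dmax\rfloor}|z_0|^2\quad\forall t\in\N_0.
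\end{equation}
If $N\ge N_J$ and $V_\infty(\xi_0)<J$, then
\begin{equation} \label{eq:opt}
V_\infty(\xi_0)\le V_N(\xi_0)\le(1+\Gamma'\rho^N)V_\infty(\xi_0).
\end{equation}

3) Conversely, suppose some causal controller is convergent from $(x,0,c-g,0)$ for all $x$ in a neighborhood of the origin. Then the NCS is stabilizable.
\end{theorem}

\subsection{Plants for which the guarantees hold}

It remains to find out when the NCS is stabilizable. Choose real coordinates in which $A=\diag(A_u,A_s)$, where $A_u\in\R^{n_u\times n_u}$ carries the unstable eigenvalues, and let $B_u$ be the corresponding block of $B$. If $n_u=0$, the zero input is convergent, so let $n_u\ge1$. For a period $h\in\N$ and a subspace $S\subseteq\R^{n_u}$, define
\begin{equation*}
d_h(S)\coloneqq\dim\Big(S\cap\ker\big(\textstyle\sum_{i=0}^{h-1}A_u^iB_u\big)^\top\Big).
\end{equation*}

\begin{theorem} \label{thm:rank}
Suppose there is $h\in\N_{[M,\Dmax]}$ such that
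\begin{equation} \label{eq:conv}
1\notin\conv\{\mu^h,\mu^{2h},\ldots,\mu^{(P+1)h}\}
\end{equation}
for every eigenvalue $\mu$ of $A_u$, and
\begin{equation} \label{eq:rank}
d_h(S)=0\quad\text{or}\quad\dim S\ge(P+1)(d_h(S)+1)
\end{equation}
for every $(A_u^h)^\top$-invariant subspace $S$. Then the NCS is stabilizable.
\end{theorem}

For $P=0$, condition \eqref{eq:rank} is the Hautus test for the sampled plant. The proof, in Appendix~\ref{app:rank}, first steers the unstable part exactly to an equilibrium, where the holding time no longer matters. It then moves this equilibrium towards the origin by finite maneuvers that make progress for every loss sequence.

\begin{remark} \label{rem:deadbeat}
One cannot aim at the origin directly. Let $P\ge1$ and suppose $A_u^h-I$ is invertible. By \eqref{eq:round} below, holding an input for one period and for two periods leads to the same unstable state only if that state does not move. Hence, with period $h$, no nonzero unstable state can be forced to zero in a fixed number of deliveries.
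\end{remark}

Our last theorem shows that the count in \eqref{eq:rank} is sharp. Define
\begin{equation*}
m^*\coloneqq\min\Big\{n_u,\ n_u+1-\Big\lfloor\frac{n_u}{P+1}\Big\rfloor\Big\}.
\end{equation*}
Thus $m\ge m^*$ if and only if $m\ge n_u$ or $P(n_u-m+1)<m$.

\begin{theorem} \label{thm:threshold}
Fix $P$, $m$ and $n\ge n_u\ge1$, and consider the plants with exactly $n_u$ unstable eigenvalues.

1) If $m\ge m^*$, then almost every such plant gives a stabilizable NCS for every token bucket, provided $\Dmax$ is large enough (depending on the plant, $P$ and $M$). If the unstable eigenvalues are real and positive, $\Dmax=M$ suffices.

2) If $m<m^*$, there is a nonempty open set of such plants for which the NCS is not stabilizable for any token bucket and any $\Dmax$.

3) If $P(n_u-m)<m$, then almost every such plant has the following property. If the NCS is stabilizable with a transmission at every time step, i.e., for $g=c=b=\Dmax=1$, then there is $L_0$ such that it is stabilizable whenever $b\ge L_0c$ and $\Dmax g>c$.
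\end{theorem}

The proof is in Appendix~\ref{app:threshold}. Suppose $m\ge m^*$, $\Dmax$ is large enough, and the origin is interior to $\X\times\U$. Then Part 1) says that all guarantees of Theorem~\ref{thm:mpc} hold for almost every plant, however unstable it is and however small the token rate. For instance, with ten unstable eigenvalues, $m^*$ equals $1$, $6$, $8$, $9$, $9$ for $P=0,\ldots,4$, and $10$ for $P\ge5$. By Part 2), no scheme has such a guarantee with fewer inputs. Part 3) covers a band just below $m^*$, where bursts of a fixed number of packets compensate for an arbitrarily small rate.

\section{Examples} \label{sec:ex}

\subsection{A plant for which every constant period fails}

Let $P\ge1$, $A=\diag(2,-2)$, $G=[1\ 1]^\top$ and $B=(A-I)G$. Under a constant period $h$, the network may deliver every second packet. Since $A_{2h}=4^hI$ and $B_{2h}=(4^h-1)G$, the difference of the two state components is then multiplied by $4^h$ between deliveries. The LMI of \cite{source} is therefore infeasible for every $M$.

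Nevertheless, the NCS is stabilizable for every $P$ and every bucket if $\Dmax\ge M+1$. The vector $e\coloneqq A^{-t}(x(t)+Gu(t))$ is constant between deliveries, and a delivery at time $t$ can add to it any multiple of $[1\ \,(-1)^t]^\top$. Using the intervals $M$ and $M+1$, the sensor controls the parity of its sampling instants. It first makes $P+1$ consecutive attempts at odd times, each with the update that would give $e\in\im G$. It then makes $P+1$ attempts at even times, each with the update that would give $e=0$. Now $x=Gy$ with $y\in\R$. With an even period $h\in\{M,M+1\}$ and $v=-(1+2^{-(P+1)h})y$, a holding time of $p$ periods multiplies $y$ by $1-2^{-(P+1)h}(2^{ph}-1)\in(0,1)$. Hence $x(t)\to0$.

\subsection{A set of positive measure on which long periods fail}

Let $n=n_u>m$ and $P(n-m)<m\le P(n-m+1)$, for instance $(n,m,P)=(3,2,1)$. Take $\Lambda$ and $\mathcal G$ from Lemma~\ref{lem:obstruction} in the Appendix, and $G\in\mathcal G$ with no zero row. Put $\Theta=\diag(1,\ldots,n)$, $A=\exp(\delta\Theta)$ and $B=(A-I)G$.

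The pair $(\Theta,\Theta G)$ is controllable, so $\Theta+\Theta GK$ is Hurwitz for some $K$. For small $\delta>0$, the matrices
\begin{equation*}
A_p+B_pK=I+p\delta(\Theta+\Theta GK)+O(\delta^2),
\end{equation*}
$p\in\N_{[1,P+1]}$, are contractions in a common norm. Fix such a $\delta$, and fix $\underline h$ with $\exp(\delta\underline h)>\Lambda$.

All plants near $(A,B)$ are stabilizable with $\Delta\equiv1$. After diagonalization they also satisfy Lemma~\ref{lem:obstruction}, so the LMI of \cite{source} is infeasible for every $M\ge\underline h$. Yet by Part 3) of Theorem~\ref{thm:threshold}, almost all of them are stabilizable at every token rate once $b\ge L_0c$ and $\Dmax g>c$.

\section{Summary and outlook} \label{sec:summary}

For constraint sets with the origin in their interior, we have shown that self-triggered min-max MPC is stabilizing under bounded packet loss whenever the NCS is stabilizable, and that it approaches the best possible region of attraction and cost. We have also found the exact number of inputs from which on stabilizability is generic.

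The results have limitations. The size of \eqref{eq:ocp} can grow exponentially in $N$. The constants $L$, $\gamma_0$ and $1/\varepsilon_0$ come from compactness and may be very large at low rates. Bounds on these constants, the effect of disturbances, and an explicit test for individual plants with $m<m^*$ are left for future work.

\begin{thebibliography}{99}
\bibitem{henriksson} E.~Henriksson, D.~E. Quevedo, E.~G.~W. Peters, H.~Sandberg, and K.~H. Johansson, ``Multiple-loop self-triggered model predictive control for network scheduling and control,'' \emph{IEEE Trans. Control Syst. Technol.}, vol.~23, no.~6, 2015.
\bibitem{quevedo} D.~E. Quevedo and D.~Ne\v{s}i\'c, ``Input-to-state stability of packetized predictive control over unreliable networks affected by packet-dropouts,'' \emph{IEEE Trans. Autom. Control}, vol.~56, no.~2, 2011.
\bibitem{mingoia} A.~Mingoia, M.~Pezzutto, F.~S. Barbosa, and D.~Umsonst, ``Bandwidth reduction methods for packetized MPC over lossy networks,'' arXiv:2604.08270, 2026.
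\bibitem{xiong} J.~Xiong and J.~Lam, ``Stabilization of linear systems over networks with bounded packet loss,'' \emph{Automatica}, vol.~43, no.~1, 2007.
\bibitem{source} S.~Wildhagen, M.~Pezzutto, L.~Schenato, and F.~Allg\"ower, ``Self-triggered MPC robust to bounded packet loss via a min-max approach: extended version,'' arXiv:2204.00339, 2022.
\bibitem{hu} J.~Hu, J.~Shen, and D.~Lee, ``Resilient stabilization of switched linear control systems against adversarial switching,'' \emph{IEEE Trans. Autom. Control}, vol.~62, no.~8, 2017.
\bibitem{lima1} T.~Alves Lima, M.~Della Rossa, and A.~Girard, ``Feedback stabilization of switched systems under arbitrary switching: A convex characterization,'' arXiv:2506.03759, 2025.
\bibitem{lima2} T.~Alves Lima, M.~Della Rossa, and A.~Girard, ``Feedback stabilization of switched systems: Memory is not needed,'' arXiv:2605.19709, 2026.
\bibitem{picchiotti} F.~Picchiotti, T.~Alves Lima, and A.~Girard, ``Fixed-time and arbitrarily fast exponential stabilization of discrete-time switched linear systems,'' arXiv:2604.26455, 2026.
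\bibitem{haimovich} H.~Haimovich and J.~H. Braslavsky, ``Sufficient conditions for the genericity of feedback stabilisability of switching systems via Lie-algebraic solvability,'' arXiv:1109.3070, 2011.
\bibitem{scokaert} P.~O.~M. Scokaert and D.~Q. Mayne, ``Min-max feedback model predictive control for constrained linear systems,'' \emph{IEEE Trans. Autom. Control}, vol.~43, no.~8, 1998.
\bibitem{lazar} M.~Lazar and V.~Spinu, ``Finite-step terminal ingredients for stabilizing model predictive control,'' \emph{IFAC-PapersOnLine}, vol.~48, no.~23, 2015.
\bibitem{hanema} J.~Hanema, M.~Lazar, and R.~T\'oth, ``Stabilizing tube-based model predictive control: Terminal set and cost construction for LPV systems (extended version),'' arXiv:1702.05393, 2017.
\bibitem{gruene} L.~Gr\"une and A.~Rantzer, ``On the infinite horizon performance of receding horizon controllers,'' \emph{IEEE Trans. Autom. Control}, vol.~53, no.~9, 2008.
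\bibitem{kulpa} W.~Kulpa, ``The Poincar\'e--Miranda theorem,'' \emph{Amer. Math. Monthly}, vol.~104, no.~6, 1997.
\end{thebibliography}

\appendix

\subsection{Proof of Lemma \ref{lem:old}} \label{app:old}

For $\xi\in\Xi$ let $y^j\coloneqq A_jx+B_jw$. Define
\begin{equation*}
V_f(\xi)\coloneqq\max_{p\in\N_{[0,P-r]}}\big[H_{pM}(x,w)+|y^{pM}|_{P_f}^2\big]
\end{equation*}
if $y^{pM}\in\X_f$ for all these $p$ and $y^j\in\X$ for all $j\le(P-r)M$. Otherwise let $V_f(\xi)\coloneqq\infty$. This function is continuous on its closed domain, hence lower semicontinuous.

Let $V_f(\xi)<\infty$, so that $x\in\X_f$, and consider the move $\pi=(K_fx,M)$. If $\sigma=1$, the constraints hold by \eqref{eq:old}, which also gives
\begin{equation*}
\lambda(\xi,\pi,1)+V_f(f(\xi,\pi,1))\le|x|_{P_f}^2\le V_f(\xi).
\end{equation*}
If $\sigma=0$, then $r<P$ and the constraints hold by the definition of $V_f$. Moreover, $\lambda(\xi,\pi,0)+V_f(f(\xi,\pi,0))$ equals the maximum defining $V_f(\xi)$, restricted to $p\ge1$. Thus $V_1\le V_f$.

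Finally, the first $N$ moves of a feasible solution in \cite{source} form a safe plan with $\tau=N$. A history of length $N$ with counter $r$ can be continued by $P-r$ losses. Along this continuation, the problem of \cite{source} keeps the state in $\X$, and in $\X_f$ at sampling instants. Hence $V_f(\xi_N)<\infty$ on every branch. \hfill$\blacksquare$

\subsection{Proof of Lemma \ref{lem:new}} \label{app:new}

We use a compactness argument familiar from switched linear systems, cf.\ \cite{hu}.

\begin{lemma} \label{lem:finite}
1) Let $\delta>0$. If there is a convergent strategy from $\xi$, then there is a plan from $\xi$ with $|z_\tau|<\delta$ on every branch. If the strategy is safe and $\X$ contains the ball of radius $\delta$, the plan can be chosen safe.

2) If the NCS is stabilizable, then for each $\theta\in(0,1)$ there are $L\in\N$ and $C\ge1$ such that every $\xi$ has a plan of length at most $L$ with $|z_\tau|\le\theta|z|$ and $|(x(t),u(t))|\le C|z|$ for $t<t_\tau$.
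\end{lemma}

\emph{Proof:} Call $P+1$ consecutive moves $(0,M)$ a \emph{flush}. A flush ends with $w=0$. If it starts at $(x,w)$, the plant state stays bounded by $C_0(|x|+|Bw|)$ up to its end, for a fixed constant $C_0$.

1) On each branch, $Bw_k=x(t_k)-Ax(t_k-1)\to0$. So there is a first $k$ with $C_0(|x(t_k)|+|Bw_k|)<\delta$. The histories preceding this event form a binary tree without an infinite branch, which is finite by K\"onig's lemma. Follow the strategy up to the event and append a flush.

2) A strategy from $(z,c-g,0)$ remains valid from any $(z,\beta,r)$, since the bucket dynamics are monotone and a larger counter admits fewer loss sequences. A flush followed by a strategy from Definition~\ref{def:stab} is therefore convergent from any state. By 1), each unit vector $z$ has a plan from $(z,c-g,0)$ with $|z_\tau|<\theta$. The plan has finitely many branches, so the same moves work in a neighborhood of $z$. Finitely many such neighborhoods cover the unit sphere, which gives $L$ and $C$. For other $z$, scale all updates by $|z|$. \hfill$\blacksquare$

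To prove Lemma~\ref{lem:new}, take $\theta=1/2$. The stage costs of the resulting plans sum to at most $C_1|z|^2$, where $C_1\coloneqq L\Dmax C^2\max\{\|Q\|,\|R\|\}$. Let $\gamma_0\coloneqq4C_1/3$, and choose $\varepsilon_0$ such that $\X\times\U$ contains the closed ball of radius $C\varepsilon_0$. For $|z|\le\varepsilon$ the plan is safe, and $V_L(\xi)\le(C_1+\gamma/4)|z|^2\le\gamma|z|^2$. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm:mpc}} \label{app:mpc}

\emph{Part 1).} There are finitely many choices of the stopping rule and the intervals in \eqref{eq:ocp}. For each choice, the safe updates form a closed set on which the objective is lower semicontinuous. Every update $v$ is delivered on some branch, so the objective is at least $|v|_R^2$. Hence the minimum is attained if it is finite.

Let $\pi$ be the first move of an optimal plan, let $\sigma$ be admissible, and put $\xi^+=f(\xi,\pi,\sigma)$. If the plan stops at $\xi^+$, we use $V_N(\xi^+)\le V_L(\xi^+)\le V_f(\xi^+)$. Otherwise its subtree at $\xi^+$ is a safe plan of length at most $N-1$. In both cases,
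\begin{equation} \label{eq:descent}
\lambda(\xi,\pi,\sigma)+V_N(\xi^+)\le V_N(\xi).
\end{equation}
This gives recursive feasibility and, by summation, \eqref{eq:cost}. The constraints hold because each applied move begins a safe plan. Convergence follows from $Q,R\succ0$.

\emph{Part 2).} The feasible sets increase with $N$, contain the states with $|z|\le\varepsilon$ by \eqref{eq:tc}, and lie in $\mathcal R$ by Part 1). By Lemma~\ref{lem:finite}, 1) with $\delta=\varepsilon$, every $\xi\in\mathcal R$ is feasible for some $N$.

Since $z^+$ is linear in $(x,u)$ and $\Delta\le\Dmax$, there is $\alpha>0$ with $\lambda(\xi,\pi,\sigma)\ge\alpha|z^+|^2$ for all arguments. Put $\Gamma\coloneqq\max\{\gamma,J/\varepsilon^2\}$ and $\rho\coloneqq\Gamma/(\Gamma+\alpha)$. By \eqref{eq:cost} and \eqref{eq:tc}, $V_\infty\le V_N\le V_f$ for $N\ge L$. So for $V\in\{V_N,V_\infty\}$, the bound $V(\xi)\le J$ implies $V(\xi)\le\Gamma|z|^2$. Consequently,
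\begin{equation} \label{eq:rate}
V(\xi^+)\le J\ \Rightarrow\ V(\xi^+)\le\rho\big[\lambda(\xi,\pi,\sigma)+V(\xi^+)\big].
\end{equation}
If $V_N(\xi_0)\le J$, then \eqref{eq:descent} and \eqref{eq:rate} give $V_N(\xi_k)\le\rho^k\Gamma|z_0|^2$. For $t_k\le t<t_{k+1}$ we have $\ell(x(t),u(t))\le V_N(\xi_k)$ and $k\ge\lfloor t/\Dmax\rfloor$. This proves \eqref{eq:exp}.

Choose $N_J\ge L$ with $\rho^{N_J-1}J\le\alpha\varepsilon^2$. Let $N\ge N_J$ and $\bar V\coloneqq V_\infty(\xi_0)<J$. Take $\delta>0$ so small that $\bar V+N\delta\le J$ and $\rho^{N-1}\bar V+N\delta\le\alpha\varepsilon^2$. Wherever $V_\infty$ is finite, the first move of a $\delta$-optimal safe strategy satisfies
\begin{equation*}
\lambda(\xi,\pi,\sigma)+V_\infty(\xi^+)\le V_\infty(\xi)+\delta
\end{equation*}
for all admissible $\sigma$. Consider the plan made of $N$ such moves. Its stage costs sum to at most $\bar V+N\delta$, and $V_\infty(\xi_k)\le J$ throughout. By \eqref{eq:rate}, $V_\infty(\xi_k)\le\rho^k\bar V+k\delta$. Therefore
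\begin{equation*}
\alpha|z_N|^2\le V_\infty(\xi_{N-1})+\delta\le\rho^{N-1}\bar V+N\delta\le\alpha\varepsilon^2.
\end{equation*}
It follows that $V_N(\xi_0)\le\bar V+N\delta+\frac\gamma\alpha(\rho^{N-1}\bar V+N\delta)$. Letting $\delta\to0$ gives \eqref{eq:opt} with $\Gamma'=\gamma/(\alpha\rho)$.

\emph{Part 3).} Multiplying $x(0)$ and all updates by the same factor preserves the TS and convergence. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm:rank}} \label{app:rank}

If the unstable part of the state and the input both tend to zero, so does the stable part. We therefore work with $(A_u,B_u)$ and write $x$ for its state.

Fix a period $h$ such that $1$ is not an eigenvalue of $F\coloneqq A_u^h$; this is implied by \eqref{eq:conv}. Let
\begin{equation*}
G\coloneqq(A_u-I)^{-1}B_u,\qquad W\coloneqq\ker G^\top=(\im G)^\perp.
\end{equation*}
Every $x\in\im G$ is an equilibrium for the input $-G^+x$. We have $\sum_{i<h}A_u^iB_u=(F-I)G$, and $F^\top-I$ maps each $F^\top$-invariant subspace $S$ bijectively onto itself. Hence $d_h(S)=\dim(S\cap W)$ for such $S$.

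Two successive deliveries are $p\in\N_{[1,P+1]}$ periods apart. We index deliveries by words $\omega$ over $\N_{[1,P+1]}$ of length at most $n_u+2$. Words of maximal length are \emph{leaves}, the others are \emph{inner}, and the empty word $\emptyset$ is the root. A \emph{maneuver} is a family of updates $v_\omega$ on the inner words. The states at deliveries obey
\begin{equation} \label{eq:round}
x_{\omega p}=F^px_\omega+(F^p-I)Gv_\omega.
\end{equation}
Every maneuver can be implemented causally: $p$ periods after the delivery of $v_\omega$, if all packets in between were lost, send $v_{\omega p}$. If $\omega p$ is a leaf, send instead the root update of the maneuver that is to follow from $x_{\omega p}$. Before the first delivery, send at each attempt the root update for the current state.

\begin{lemma} \label{lem:tree}
1) Suppose $\dim S>(P+1)d_h(S)$ for every nonzero $F^\top$-invariant $S$. Then there is a maneuver, depending linearly on $x_\emptyset$, with $x_\omega\in\im G$ at all leaves.

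2) Suppose \eqref{eq:conv} and \eqref{eq:rank} hold, and let $\eta\notin W$. Then there is a maneuver from $x_\emptyset=0$ with $x_\omega\in\im G$ and $\eta^\top x_\omega>0$ at all leaves.
\end{lemma}

\emph{Proof:} We show that failure of either claim yields a dual certificate, and that such a certificate generates a forbidden invariant subspace.

\underline{Step 1): Certificates.} Given vectors $\nu_\omega$ on the leaves, define $\nu_\omega\coloneqq\sum_p(F^\top)^p\nu_{\omega p}$ on the inner words. Summing \eqref{eq:round} over the tree gives
\begin{equation} \label{eq:dual}
\sum_{\text{leaves}}\nu_\omega^\top x_\omega=\nu_\emptyset^\top x_\emptyset+\sum_{\text{inner}}\Big(\nu_\omega-\sum_p\nu_{\omega p}\Big)^{\!\top}Gv_\omega.
\end{equation}
This is independent of the maneuver exactly if
\begin{equation} \label{eq:balance}
\nu_\omega-\textstyle\sum_p\nu_{\omega p}\in W\quad\text{for all inner }\omega.
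\end{equation}

For 1), it suffices to find a maneuver for each vector of a basis and to superpose. Suppose the linear conditions $x_\omega\in\im G$ have no solution for some $x_\emptyset$. By the Fredholm alternative, there are $\nu_\omega\in W$ on the leaves for which \eqref{eq:dual} is a nonzero constant. Thus \eqref{eq:balance} holds and $\nu_\emptyset\ne0$. In this case put $a_\omega\coloneqq0$ for all $\omega$, and $Z\coloneqq W\times\{0\}$.

For 2), consider the maneuvers from $0$ that end in $\im G$ at all leaves. Their vectors $(\eta^\top x_\omega)_{\text{leaves}}$ form a linear subspace. Suppose it contains no strictly positive vector. By Gordan's theorem, it is then orthogonal to a nonzero vector $(a_\omega)$ with $a_\omega\ge0$. So the functional $\sum a_\omega\eta^\top x_\omega$ vanishes on the common kernel of the functionals $\zeta^\top x_\omega$, where $\zeta\in W$ and $\omega$ is a leaf, and is a linear combination of them. Hence there are $\nu_\omega\in a_\omega\eta+W$ on the leaves for which \eqref{eq:dual} vanishes identically, and again \eqref{eq:balance} holds. In this case put $a_\omega\coloneqq\sum_pa_{\omega p}$ on the inner words, normalize so that $a_\emptyset=1$, and let
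\begin{equation*}
Z\coloneqq\{(a\eta+\zeta,a):a\in\R,\ \zeta\in W\}.
\end{equation*}

In both cases, \eqref{eq:balance} and induction from the leaves show that $\hat\nu_\omega\coloneqq(\nu_\omega,a_\omega)\in Z$ for all $\omega$. With the invertible matrix $E\coloneqq\diag(F^\top,1)$, we have
\begin{equation} \label{eq:lift}
\hat\nu_\omega=\textstyle\sum_{p=1}^{P+1}E^p\hat\nu_{\omega p}\quad\text{for all inner }\omega.
\end{equation}

\underline{Step 2): An invariant subspace.} Define $Z_0\coloneqq Z$ and
\begin{equation*}
Z_{j+1}\coloneqq Z\cap\textstyle\sum_{p=1}^{P+1}E^pZ_j.
\end{equation*}
This is a dual form of the recursions of geometric control, cf.\ \cite{picchiotti}. The subspaces decrease and stay constant once two of them agree. Since $\dim Z\le n_u+1$, they equal a fixed $Z_\infty$ for $j\ge n_u+1$. By \eqref{eq:lift}, $\hat\nu_\omega\in Z_j$ if $\omega$ lies $j$ levels above the leaves. In particular, $\hat\nu_\emptyset$ and all $\hat\nu_p$ belong to $Z_\infty$.

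Let $\hat S\coloneqq\sum_{p=1}^{P+1}E^pZ_\infty$. Then $Z_\infty\subseteq\hat S$, so that $E^{-1}\hat S=\sum_{p=0}^{P}E^pZ_\infty\subseteq\hat S$. Hence $\hat S$ is $E$-invariant, and by its definition
\begin{equation} \label{eq:count}
\dim\hat S\le(P+1)\dim Z_\infty.
\end{equation}
As $1$ is not an eigenvalue of $F$, the subspace $\hat S$ equals $S\times\{0\}$ or $S\times\R$ for some $F^\top$-invariant $S$.

\underline{Step 3): Counting.} In case 1), $\hat S=S\times\{0\}$ with $S\neq\{0\}$, and $\dim Z_\infty\le d_h(S)$. Then \eqref{eq:count} contradicts the hypothesis.

In case 2), $\hat S=S\times\R$ because $a_\emptyset=1$. The elements of $Z_\infty$ with last entry zero lie in $(S\cap W)\times\{0\}$, so $\dim Z_\infty\le d_h(S)+1$. Now \eqref{eq:count} yields
\begin{equation*}
\dim S+1\le(P+1)(d_h(S)+1).
\end{equation*}
By \eqref{eq:rank}, this forces $d_h(S)=0$. Then $Z_\infty$ is a line, so $\hat\nu_p=a_p\hat\nu_\emptyset$, and \eqref{eq:lift} becomes $\nu_\emptyset=\sum_pa_p(F^\top)^p\nu_\emptyset$. Here $\nu_\emptyset\in\eta+W$ is nonzero. Therefore $\sum_pa_p\mu^{ph}=1$ for some eigenvalue $\mu$ of $A_u$. Since $a_p\ge0$ and $\sum_pa_p=1$, this contradicts \eqref{eq:conv}. \hfill$\blacksquare$

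We now prove Theorem~\ref{thm:rank}. The constant period $h\ge M$ respects the TS. Condition \eqref{eq:rank} implies the hypothesis of Lemma~\ref{lem:tree}, 1), so one maneuver brings any state into $\im G$.

Let $\bar x\in\im G$ be a unit vector, and take $v_\omega$, $x_\omega$ from Lemma~\ref{lem:tree}, 2) with $\eta=-\bar x\notin W$. From $x\in\im G$, the updates $-G^+x+\delta v_\omega$ produce the states $x+\delta x_\omega$, which lie in $\im G$ at the leaves. There, $\bar x^\top x_\omega<0$. So for small $\delta>0$ their norms are bounded by a constant less than one, for all $x$ near $\bar x$.

Cover the unit sphere of $\im G$ by finitely many such neighborhoods, and scale. We obtain $\theta<1$ and $C$ such that each $x\in\im G$ has a maneuver that ends in $\im G$ with norm at most $\theta|x|$, and whose states and inputs are bounded by $C|x|$ at all times. Concatenating these maneuvers gives $(x(t),u(t))\to0$. \hfill$\blacksquare$

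\subsection{Proof of Theorem \ref{thm:threshold}} \label{app:threshold}

Almost every plant has the following three properties.
\begin{itemize}
\item No eigenvalue of $A$ has modulus one.
\item For every $h\in\N$, the eigenvalues of $A^h$ are distinct.
\item For any $k\le m$ left eigenvectors $\nu_i$ of $A$ belonging to distinct eigenvalues, the rows $\nu_i^\top B$ are linearly independent.
\end{itemize}
Indeed, the first two can fail only at zeros of $\det(I-A\otimes A)$ or of the discriminant of some $A^h$. These are countably many nonzero polynomials. For each remaining $A$, the third can fail only at zeros of finitely many nonzero polynomials in $B$, and Fubini's theorem applies.

For such a plant, a $k$-dimensional $(A_u^h)^\top$-invariant subspace $S$ is spanned over $\mathbb C$ by $k$ left eigenvectors. Each $\nu_i^\top B_h$ is a nonzero multiple of $\nu_i^\top B$, so
\begin{equation} \label{eq:generic}
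d_h(S)=\max\{0,k-m\}.
\end{equation}

\emph{Part 1).} By \eqref{eq:generic}, condition \eqref{eq:rank} says that $P(k-m+1)<m$ whenever $m<k\le n_u$. This holds for every $h$ if $m\ge m^*$. If all unstable eigenvalues are real and positive, they exceed one and \eqref{eq:conv} holds for $h=M$. In general, Dirichlet's simultaneous approximation theorem gives arbitrarily large $h$ with $|\arg\mu^h|\le\pi/(3(P+1))$ for all unstable $\mu$. Take such an $h\ge M$ with $|\mu|^h>2$ for all of them. Then $\operatorname{Re}\mu^{ph}>1$ for $p\in\N_{[1,P+1]}$, which implies \eqref{eq:conv}. Theorem~\ref{thm:rank} applies whenever $\Dmax\ge h$.

\emph{Part 3).} We again work with the unstable part, which is itself stabilizable with $\Delta\equiv1$. By \eqref{eq:generic} and $P(n_u-m)<m$, Lemma~\ref{lem:tree}, 1) applies with $h=1$. Send $-G^+x_\omega$ at the leaves of its maneuver. This gives, from every state, a plan with $\Delta\equiv1$ and uniformly bounded length that ends \emph{at rest}, i.e., with $x=-Gw$. Along it, $|(x(t),u(t))|$ and the final $|z|$ are at most $C_2$ times the initial $|z|$, for some $C_2\ge1$.

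Precede this plan by the one from Lemma~\ref{lem:finite}, 2) for $\Delta\equiv1$ and $\theta=1/(2C_2)$. The resulting burst at least halves $|z|$, ends at rest, has uniformly bounded overshoot, and uses fewer than $L_0$ packets, where $L_0$ depends only on $A$, $B$ and $P$. Started with a full bucket of size $b\ge L_0c$, it respects the TS.

Now fill the bucket by moves $(0,\Dmax)$ and run a burst. At rest, the moves $(w,\Dmax)$ refill the bucket and leave $z$ unchanged, whatever is lost. Alternating bursts and refills drives the unstable state and the input to zero.

\emph{Part 2).} We construct a bounded family of linear functionals with which the network can prevent convergence.

\begin{lemma} \label{lem:obstruction}
Let $s\coloneqq n_u-m\ge1$ and $m\le P(s+1)$. There are $\Lambda\ge4$ and a nonempty open set $\mathcal G\subseteq\R^{n_u\times m}$ with the following property. Let $A=\diag(\mu_1,\ldots,\mu_{n_u})$ with $\mu_l>0$, and $B=(A-I)G$ with $G\in\mathcal G$. Suppose that, with $\mu_0\coloneqq1$ and some $\underline h\in\N$,
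\begin{equation} \label{eq:gap}
(\mu_l/\mu_{l-1})^{\underline h}>\Lambda\quad\text{for all }l.
\end{equation}
Then there is an $x(0)$ from which no strategy with all $\Delta_k\ge\underline h$ is convergent, regardless of the bucket and of $\Dmax$.
\end{lemma}

\emph{Proof:} The hypotheses give $P\ge1$ and $s+1\le n_u\le\bar n\coloneqq(P+1)s+P$. Extend the sequence $\mu_l$ to $l\le\bar n$, keeping \eqref{eq:gap}.

\underline{Step 1): The functionals.} Split $\N_{[1,\bar n]}$ into the \emph{links} $l_j\coloneqq j(s+1)$, $j\in\N_{[1,P]}$, and the \emph{blocks}
\begin{equation*}
I_j\coloneqq\{(j-1)(s+1)+i:i\in\N_{[1,s]}\},\quad j\in\N_{[1,P+1]}.
\end{equation*}
For $y=(y^1,\ldots,y^s)\in\R^s$, define the affine functions
\begin{equation*}
\phi_l(y)\coloneqq\begin{cases}y^i-j&l=(j-1)(s+1)+i\in I_j\\ y^1-j-\frac12&l=l_j.\end{cases}
\end{equation*}
Write $(\phi_1(y),\ldots,\phi_{n_u}(y))=\Phi y+\varphi$. The matrix $\Phi$ has rank $s$, so there is $\bar G\in\R^{n_u\times m}$ of rank $m$ with $\ker\bar G^\top=\im\Phi$. For $G$ near $\bar G$, put
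\begin{equation*}
\Phi_G\coloneqq(I-GG^+)\Phi,\qquad\nu(y)\coloneqq\Phi_Gy+\varphi.
\end{equation*}
Then $\Phi_G\to\Phi$ as $G\to\bar G$, and $G^\top\nu(y)$ does not depend on $y$. Let $Y_j\coloneqq[j-\frac18,j+\frac18]^s$ and $Y\coloneqq\bigcup_{j=1}^{P+1}Y_j$.

\underline{Step 2): A splitting property.} We claim that the following holds if $\Lambda$ is large and $G$ is close to $\bar G$. For all $y_0\in Y$ and all integers $0=h_0<h_1<\cdots<h_{P+1}$ with gaps at least $\underline h$, there are $y_j\in Y_j$ and $a_j>0$ with $\sum_ja_j=1$ and
\begin{equation} \label{eq:split}
\nu(y_0)=\textstyle\sum_{j=1}^{P+1}a_jA^{h_j}\nu(y_j).
\end{equation}
We parametrize the weights by $q_1,\ldots,q_P\in[\frac14,4]$ through
\begin{equation*}
a_{j+1}/a_j=q_j\,\mu_{l_j}^{-(h_{j+1}-h_j)},\qquad\textstyle\sum_ja_j=1.
\end{equation*}
These ratios are at most $4/\Lambda\le1$, so $a_1\ge1/(P+1)$. The numbers $T_{l,j}\coloneqq a_j\mu_l^{h_j}$ satisfy
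\begin{equation*}
T_{l,k+1}/T_{l,k}=q_k\,(\mu_l/\mu_{l_k})^{h_{k+1}-h_k}.
\end{equation*}
This ratio is at least $\Lambda/4$ if $l>l_k$, equals $q_k$ if $l=l_k$, and is at most $4/\Lambda$ if $l<l_k$.

Let $l\le n_u$, and let $j$ be the index with $l\in I_j$ or $l=l_j$. It follows that $T_{l,j}\ge T_{l,1}\ge\Lambda/(P+1)$. Moreover, $T_{l,k}/T_{l,j}\le16/\Lambda$ for all $k\ne j$, except for $k=j+1$ when $l=l_j$. Row $l$ of \eqref{eq:split} is equivalent to $\Psi_l=0$, where
\begin{align*}
\Psi_l&\coloneqq T_{l,j}^{-1}\Big(\textstyle\sum_kT_{l,k}\nu_l(y_k)-\nu_l(y_0)\Big)\\
&=\begin{cases}\phi_l(y_j)+e_l&l\in I_j\\ \phi_l(y_j)+q_j\phi_l(y_{j+1})+e_l&l=l_j.\end{cases}
\end{align*}
Here $|e_l|\le C(\Lambda^{-1}+\|\Phi_G-\Phi\|)$, with $C$ depending only on $s$ and $P$. Fix $\Lambda$ and a neighborhood $\mathcal G$ of $\bar G$ such that this bound is less than $\frac18$ and $\Phi_G\ne0$.

Pair the index $l=(j-1)(s+1)+i\in I_j$ with the unknown $y_j^i$, and the index $l_j$ with the unknown $q_j$. Freeze the unknowns paired with indices $l>n_u$ at $y_j^i=j$ and $q_j=1$. Then $(\Psi_1,\ldots,\Psi_{n_u})$ is a continuous map on an $n_u$-dimensional box.

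For $l\in I_j$, $\Psi_l$ is negative at $y_j^i=j-\frac18$ and positive at $y_j^i=j+\frac18$. For $l=l_j$, we have $\phi_l(y_j)\in[-\frac58,-\frac38]$ and $\phi_l(y_{j+1})\in[\frac38,\frac58]$. So $\Psi_l\le-\frac7{32}+\frac18<0$ at $q_j=\frac14$, and $\Psi_l\ge\frac78-\frac18>0$ at $q_j=4$. By the Poincar\'e--Miranda theorem \cite{kulpa}, a continuous map on a box has a zero if, for each $l$, its $l$th component has opposite signs on the two faces normal to the $l$th axis. This proves \eqref{eq:split}.

\underline{Step 3): The loss sequence.} Choose $y_0\in Y$ and $x(0)$ with $\nu(y_0)^\top x(0)=1$. Fix a strategy with all $\Delta_k\ge\underline h$, and deliver its first packet.

Suppose an update $v$ is delivered at a time $t$ at which $\nu(y_0)^\top x(t)\ge1$ for some $y_0\in Y$. Let $t+h_1<\cdots<t+h_{P+1}$ be the next sampling instants if the next $P$ packets are lost. By causality, the network can make any one of them the next delivery. The state at that instant is $x_j\coloneqq A^{h_j}(x(t)+Gv)-Gv$. Using \eqref{eq:split}, $A=A^\top$ and $G^\top\nu(y_j)=G^\top\nu(y_0)$, we get
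\begin{align*}
\textstyle\sum_ja_j\nu(y_j)^\top x_j&=\nu(y_0)^\top(x(t)+Gv)-\nu(y_0)^\top Gv\\
&=\nu(y_0)^\top x(t)\ge1.
\end{align*}
So $\nu(y_j)^\top x_j\ge1$ for some $j$. Drop $j-1$ packets, deliver the next one, and repeat with $y_j$ in place of $y_0$. The resulting loss sequence is admissible. Since $\nu$ is bounded on $Y$, $x(t)$ does not tend to zero. \hfill$\blacksquare$

To finish Part 2), note that $m<m^*$ is exactly the hypothesis of Lemma~\ref{lem:obstruction}. Take its plant with $\underline h=1$ and append $n-n_u$ states with zero dynamics and zero input. Under small perturbations of $(A,B)$, there remain exactly $n_u$ unstable eigenvalues. They stay real and simple, and they and their left eigenvectors vary continuously. In the corresponding modal coordinates, the unstable part of every nearby plant therefore satisfies Lemma~\ref{lem:obstruction} with $\underline h=1$. Since every strategy has $\Delta_k\ge1$, none of these plants gives a stabilizable NCS. \hfill$\blacksquare$

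\end{document}
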